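# Approximating Bayes-Optimal Exploration: A Tight Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that holds a prior over environments has a well-defined best way to explore, but efficient methods for finding it are confined to special priors, such as those with independent arms. We determine how closely it can be approximated when the prior is an arbitrary distribution over $m$ environments and feedback is arbitrary and noisy. We give a randomized polynomial-time agent whose Bayesian regret over $T$ periods is $O(\log(mT))\cdot(\mathrm{OPT}+\sqrt{T\log m})$, where $\mathrm{OPT}$ is the regret of the Bayes-optimal policy. The same guarantee holds for minimax regret. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the logarithmic factor is optimal up to a constant, and the exponent $1/2$ in the additive term cannot be lowered.

## 1 Introduction

Once a prior is fixed, exploration is an optimization problem. Some policy minimizes expected regret, and dynamic programming over posterior beliefs will find it. The number of reachable beliefs is exponential, however, so a practical agent must settle for another policy.

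The cost of doing so is best understood for bandits with independent arms. There, an index policy is optimal under discounting (Gittins, 1979), and finite-horizon reward can be approximated within a constant factor (Guha and Munagala, 2013). Without independence, Bubeck and Liu (2013) describe the search for the optimal strategy as seemingly hopeless from a computational standpoint. Yet correlation is what allows an agent to learn about one action by trying another.

For correlated priors, the usual approach is to adopt a tractable rule and bound its regret by a measure of problem complexity (Russo and Van Roy, 2016, 2018). Such a bound does not say how much better another policy could have done under the same prior. We address that comparison directly: *how much regret must an agent accept in exchange for running in polynomial time?*

For explicitly listed priors, the answer is one logarithmic factor, together with an additive term of order $\sqrt T$ up to logarithms. We assume nothing about correlation, separation between environments, or the form of the noise. We know of no earlier published polylogarithmic approximation at this level of generality.

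Our agent follows a *target*, a table that records how often some policy would take each action in each environment. It samples an environment from its beliefs and acts on the corresponding entries, repeating each part of the table a logarithmic number of times. It halts whenever continuing would be too costly for an environment that remains plausible. The main step of the analysis shows that the table of any real policy satisfies certain convex inequalities, and that a table which makes the agent halt often must violate them. A good table can therefore be found by gradient descent in simulation. Because failures are detected, a constant success probability suffices, and the logarithms from learning and from confidence add instead of multiplying.

Section 2 collects background, and Section 3 formulates the problem and defines targets. Section 4 presents the agent. Sections 5 and 6 give the regret bound and the matching hardness results. Related work and all proofs appear in the appendix.

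## 2 Background

### 2.1 Information Theory

For distributions $P,Q$ on a finite set, let $\mathrm{KL}(P\|Q)$ be the relative entropy in nats, and let
$$h(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$$
be the squared Hellinger distance. The following inequalities are standard.

**Fact 1.** *We have $2h(P,Q)\le \mathrm{KL}(P\|Q)$. For any function $\phi$ with values in $[0,1]$, the difference $|\mathbb E_P\phi-\mathbb E_Q\phi|$ is at most $\sqrt{2h(P,Q)}$ and at most $\sqrt{\mathrm{KL}(P\|Q)/2}$.*

### 2.2 Online Convex Optimization

**Fact 2** (Zinkevich, 2003; Shalev-Shwartz, 2012). *Let $\mathcal X$ be a compact convex set of diameter $D$. Let $\ell^1,\dots,\ell^N$ be convex functions with subgradients of norm at most $G$, possibly chosen adaptively. Online gradient descent with lazy projection produces iterates $X^n\in\mathcal X$ such that, for every $X\in\mathcal X$,*
$$\frac1N\sum_{n=1}^N\big(\ell^n(X^n)-\ell^n(X)\big)=O(DG/\sqrt N).$$

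## 3 Bayes-Optimal Exploration and Targets

### 3.1 Problem Formulation

An instance consists of a set $\Theta$ of $m\ge2$ environments, a prior $\mu$ on $\Theta$, finite sets of actions and observations, kernels $P_e(\cdot\mid a)$, a reward function $r(a,o)\in[0,1]$, and a horizon $T\ge2$. All numbers are rational and listed explicitly. *Polynomial time* means time polynomial in $T$ and the length of this list, with randomization allowed.

The environment $\mathcal E$ is drawn once and is not revealed. In period $t=0,\dots,T-1$, a policy selects $A_t$ based on its history and observes $O_{t+1}\sim P_{\mathcal E}(\cdot\mid A_t)$. Let $r_e(a)$ be the mean reward of action $a$ in environment $e$, and let $g_e=\max_a r_e(a)$. Define
$$\mathrm{Reg}_e(\pi)=\mathbb E^\pi_e\sum_{t<T}\big(g_e-r_e(A_t)\big),\qquad \mathrm{Reg}(\pi)=\sum_e\mu(e)\mathrm{Reg}_e(\pi),$$
and $\mathrm{OPT}=\min_\pi\mathrm{Reg}(\pi)$. Throughout, we use the parameters
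$$\eta=\lceil\sqrt{T\ln m}\rceil,\qquad \theta=\lceil\ln(200mT)\rceil,\qquad L=2^{17}\theta,\qquad \bar b=128(T+\eta).$$
Let $\mathcal T=\{1,2,4,\dots\}\cap[1,T]$, and write $z_+=\max\{z,0\}$.

### 3.2 Targets

Exploration spends both time and reward, so we measure progress along a trajectory in both. A *frontier* is a triple $f=(\tau,\lambda,u)$ consisting of

- a duration $\tau\in\mathcal T$,
- an allowance $\lambda\in\{\eta,2\eta,4\eta,\dots\}$ with $\lambda\le|\mathcal T|\bar b$, and
- a level $u\in\{g_e:e\in\Theta\}$.

Informally, a trajectory reaches $f$ when $\tau$ periods have passed or when its total shortfall below $u$ is about to exceed $\lambda$. A *label* $s=(f',f)$ names the portion of a trajectory between two frontiers. We allow $f'=\varnothing$, which denotes the start of the trajectory.

A *target* $X=(x,b)$ specifies action counts $x_{e,s}(a)\ge0$ and regret budgets $b_\tau(e)\in[1,\bar b]$. Write $b(e)=\sum_{\tau\in\mathcal T}b_\tau(e)$. For $v\in\{0,\dots,T\}$, let $\mathcal X_v$ be the set of targets that satisfy
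$$\sum_a x_{e,s}(a)\le\tau,\qquad \sum_a x_{e,s}(a)\,(u-r_e(a))_+\le2\lambda\tag{1}$$
for all $e$ and all $s=(f',(\tau,\lambda,u))$, and
$$\sum_e\mu(e)\,b(e)\le64(v+6\eta).\tag{2}$$
This is a nonempty polytope of polynomial description length and diameter.

Every policy $\pi$ induces a target. Along a trajectory of $\pi$, let $\hat r_t$ be the predicted reward of $A_t$, given the history, under the *uniform* prior on $\Theta$. Set $F_\varnothing=0$ and
$$F_f=\min\Big(\{\tau\}\cup\Big\{t<T:\sum_{t'\le t}(u-\hat r_{t'})_+>\lambda\Big\}\Big).$$
Each $F_f$ is a stopping time for the filtration $\mathcal F_t$ generated by $(A_0,O_1,\dots,O_t,A_t)$, where $A_T$ is arbitrary. Let $R_\tau(e)$ be the expected regret of $\pi$ in $e$ over the periods $\lfloor\tau/2\rfloor\le t<\tau$. The induced target $X^\pi=(x^\pi,b^\pi)$ is
$$x^\pi_{e,(f',f)}(a)=\mathbb E_e^\pi\,\#\{t:F_{f'}\le t<F_f,\ A_t=a\},$$
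$$b^\pi_\tau(e)=64\big(R_\tau(e)+\sqrt\tau+\eta\,\mathbf 1\{\tau=1\}\big).$$

**Lemma 1.** *For every $\pi$ and $e$, we have $\mathbb E^\pi_e\sum_{t<T}|\hat r_t-r_e(A_t)|\le\eta$. If $\mathrm{Reg}(\pi)\le v$, then $X^\pi\in\mathcal X_v$.*

The polytope also contains targets that no policy induces, such as one that takes the best action in every environment from the outset. The agent will use simulation to rule out targets that it cannot follow.

## 4 Approach

### 4.1 Notation

The agent operates in *ticks*. At a tick it either takes one action or idles, and idling consumes no period. It starts from a *working prior* $p$ with $p(e)\ge1/(2m)$, which need not equal $\mu$, and updates it by Bayes' rule.

Let $p_i$ be the belief before tick $i$. Define
$$Q_i(\cdot\mid a)=\sum_ep_i(e)P_e(\cdot\mid a),\qquad h_i(e,a)=h\big(P_e(\cdot\mid a),Q_i(\cdot\mid a)\big),$$
and $\bar h_i(a)=\sum_ep_i(e)h_i(e,a)$. Let $q_i(a)$ be the smallest median of $r_e(a)$ under $e\sim p_i$.

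Each tick has a label $s$. Given counts $x$, the agent samples $e\sim p_i$ and proposes action $a$ with probability $x_{e,s}(a)/T$. It takes the proposed action if $r_e(a)\le q_i(a)$, and in all other cases it idles. It therefore takes $a$ with probability
$$y^x_i(a)=\frac1T\sum_{e:\ r_e(a)\le q_i(a)}p_i(e)\,x_{e,s}(a).$$
Write $y\cdot\phi=\sum_ay(a)\phi(a)$ and $|y|=\sum_ay(a)$. For a sequence of functions $\phi_i$ on actions, let
$$\langle\phi\rangle_x=\frac1L\sum_i y_i^x\cdot\phi_i,$$
where the sum is over all ticks so far. With the recorded beliefs and labels held fixed, we can also evaluate $\langle\phi\rangle_{x'}$ at other counts $x'$. The result is linear in $x'$.

An environment $e$ is *plausible* as long as $\langle h(e,\cdot)\rangle_x\le\theta/L$. The set of plausible environments can only shrink.

### 4.2 Following a Target

Ticks are grouped into *stages* of two types. A time stage doubles the duration, and an allowance stage doubles the allowance.

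> **Algorithm 1** (input: target $X=(x,b)$ and working prior $p$)
>
> 1. Begin with a time stage that has frontier $f=(1,\eta,\min_eg_e)$ and label $(\varnothing,f)$.
> 2. Perform $LT$ ticks with the current label.
> 3. Let $f=(\tau,\lambda,u)$ be the current frontier and $S$ the set of plausible environments. If $S$ is empty, stop. Otherwise let $u'=\min_{e\in S}g_e$.
>    - If $2\tau\le T$ and $\tau(g_e-u')\le b_\tau(e)$ for all $e\in S$, the next stage is a time stage with frontier $f^+=(2\tau,\lambda,u')$.
>    - Otherwise, if $2\lambda\le b(e)$ for all $e\in S$, the next stage is an allowance stage with frontier $f^+=(\tau,2\lambda,u)$.
>    - Otherwise, stop.
> 4. Label the next stage $(f,f^+)$ if it has the same type as the current stage, and $(\varnothing,f^+)$ if not. Return to step 2.

There are $O(\log T)$ stages. A *run* is a maximal sequence of consecutive stages of the same type. By step 4, each run starts the target over from the beginning, while beliefs are retained. The *load* of a run $\rho$ measures its use of the resource that the run holds fixed:
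$$\Gamma_\rho(x)=\frac1L\sum_{i\in\rho}y_i^x\cdot\phi_i,\qquad \phi_i(a)=\begin{cases}1/\tau&\text{in an allowance run,}\\ (u-q_i(a))_+/\lambda&\text{in a time run.}\end{cases}\tag{3}$$
Here $(\tau,\lambda,u)$ is the frontier of the stage that contains tick $i$.

A *rehearsal* is a complete simulated execution of Algorithm 1. An *attempt* is an execution in the real environment with two further stopping rules. It ends in *success* as soon as it has taken $T$ actions. It also ends just before any tick that would raise a load above $64$ or raise $\langle\bar h\rangle_x$ above $1$. An attempt that ends without success *fails*. The record of a rehearsal determines whether the corresponding attempt would have failed.

### 4.3 Choosing a Target

Call a rehearsal *short* if it takes fewer than $T$ actions and ends with $S\neq\emptyset$. Let $(\tau,\lambda,u)$ be its last frontier. Because Algorithm 1 stopped, we can select three environments in $S$:

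- $e_1$ with $b(e_1)<2\lambda$;
- $e_2$ minimizing $g_e$ over $S$;
- if $2\tau\le T$, an environment $e_3$ with $\tau\delta>b_\tau(e_3)$, where $\delta=g_{e_3}-g_{e_2}$.

For any target $X'=(x',b')$, define
$$\Psi(X')=\frac{b'(e_1)}{16\lambda}+\frac{b'_\tau(e_3)}{4\tau\delta}+256\sum_{l=1}^3\langle h(e_l,\cdot)\rangle_{x'}+32\langle1/T\rangle_{x'}.$$
If $2\tau>T$, set $e_3=e_2$ and omit the second term. The terms correspond to the ways of avoiding a short rehearsal: raising budgets, gathering evidence against the obstructing environments, and taking more actions.

The *loss* associated with any rehearsal is
$$\ell(X')=\frac1{64}\max_\rho\Gamma_\rho(x')+2\cdot\mathbf 1\{\text{short}\}\big(1-\Psi(X')\big)-2^{12}\langle\bar h\rangle_{x'}.$$
Everything except $X'$ is read from the record and held fixed, so $\ell$ is convex. Its subgradients have polynomially bounded norm, since $\lambda\ge1$ and $\tau\delta>1$.

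> **Algorithm 2** (input: $v$)
>
> Maintain a target $X^n\in\mathcal X_v$ and a distribution $w^n$ on $\Theta$, each by online gradient descent. For $n=1,\dots,N$:
>
> 1. Set $p^n(e)=w^n(e)/2+1/(2m)$.
> 2. Rehearse $(X^n,p^n)$ once in each environment $e$. Record the loss $\ell^n_e$ and the failure indicator $\chi^n(e)$.
> 3. Update $X^n$ with the loss $\ell^n=\sum_ep^n(e)\ell_e^n$. Update $w^n$ with the loss $w\mapsto-\sum_ew(e)\chi^n(e)$.
>
> Output $(X^n,p^n)$ for a uniformly random $n$.

By Fact 2, a polynomial $N$ makes both average regrets at most $1/16$.

The policy $\hat\pi_v$ runs Algorithm 2 and makes an attempt with its output. After a failure it repeats both steps with fresh randomness, making at most $\lceil\log_2T\rceil$ attempts in all. If every attempt fails, it acts arbitrarily. It terminates once $T$ periods have elapsed.

## 5 Regret Analysis

We begin with two consequences of Bayesian updating. The agent can gain only a limited amount of information, and it rarely discards the true environment.

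**Lemma 2.** *In a rehearsal with $\mathcal E\sim p$, we have $\mathbb E\langle\bar h\rangle_x\le\theta/(2L)$. In a rehearsal in any fixed environment $e$, the probability that $e$ ceases to be plausible is at most $1/(100T)$.*

The stopping rules then make every attempt inexpensive, whether or not its target can be followed.

**Lemma 3.** *For every $X\in\mathcal X_v$, every working prior, and every $e$, the expected regret of an attempt in $e$ is at most $300L\,(b(e)+\eta)$.*

It remains to control the number of attempts. The loss of the target in use bounds its failure probability.

**Lemma 4.** *In a rehearsal of $(X,p)$ with $\mathcal E\sim p$, we have $\mathbb P(\text{failure})\le\mathbb E\,\ell(X)+1/32$.*

The next lemma is the central one. A target induced by a policy has small expected loss, even on rehearsals generated by a different target.

**Lemma 5.** *For every policy $\pi$ and every rehearsal of any $(X,p)$ with $\mathcal E\sim p$, we have $\mathbb E\,\ell(X^\pi)\le3/32$.*

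Thus $X^\pi$ serves as a fixed comparator for gradient descent. The updates of the working prior turn the resulting average guarantee into one for each environment.

**Corollary 1.** *If $\mathcal X_v$ contains $X^\pi$ for some policy $\pi$, then in every environment an attempt with the output of Algorithm 2 fails with probability at most $1/2$. The probability includes the randomness of Algorithm 2.*

Combining Corollary 1 with Lemma 3, and selecting $v$ by simulation, gives our main result.

**Theorem 1.** *There are a universal constant $C$ and a polynomial-time agent $\hat\pi$ such that, on every instance,*
$$\mathrm{Reg}(\hat\pi)\le C\log(mT)\Big(\mathrm{OPT}+\sqrt{T\log m}\Big).$$

The prior $\mu$ enters only through constraint (2) and the selection of $v$, so the same argument covers worst-case regret.

**Theorem 2.** *There are a universal constant $C$ and a polynomial-time agent $\hat\pi$ such that, on every instance,*
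$$\max_e\mathrm{Reg}_e(\hat\pi)\le C\log(mT)\Big(\min_\pi\max_e\mathrm{Reg}_e(\pi)+\sqrt{T\log m}\Big).$$

## 6 Computational Limits

The logarithmic factor is needed even if the additive term is allowed to be nearly linear in $T$.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time agent achieves $\mathrm{Reg}\le c\log(mT)\,\mathrm{OPT}+T^{1-\epsilon}$ on all instances.*

Conversely, a much larger factor does not allow a smaller exponent in the additive term.

**Theorem 4.** *For every $\epsilon\in(0,1/2)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time agent achieves $\mathrm{Reg}\le2^{(\log(mT))^{1-\epsilon}}\mathrm{OPT}+T^{1/2-\epsilon}$ on all instances.*

In both constructions $m$ and $T$ are polynomially related, so the additive term of Theorem 1 is $T^{1/2+o(1)}$. Both theorems also hold for minimax regret. The comparison policies in their proofs satisfy the stated bounds in every environment, and worst-case regret is at least Bayesian regret.

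## 7 Conclusion

For explicitly listed priors, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the best factor within which Bayes-optimal regret can be approximated in polynomial time is $\Theta(\log(mT))$, up to an additive term whose exponent is also optimal.

The agent establishes a complexity bound and is not meant to be practical: its constants are large and it relies on extensive simulation. Our results do not determine whether the factor can be reduced to $O(\log m)$ when $T$ is superpolynomial in $m$. They also do not address succinctly described priors or exponentially large action sets.

## Appendix A: Related Work

Comparisons with the Bayes-optimal policy have mostly concerned independent arms. Besides the work of Gittins (1979) and Guha and Munagala (2013), Sellke and Valiant (2026) show that Thompson sampling selects a suboptimal arm at most twice as often, in expectation, as any other policy.

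For explicitly listed correlated scenarios, logarithmic approximations are known for optimal decision trees and adaptive submodular ranking (Gupta et al., 2017; Navidi et al., 2020). They are tight by reductions from set cover, and Theorem 3 follows that pattern. Those problems have deterministic feedback and known action costs. Gan et al. (2021) allow noise in hypothesis identification, with factors that depend on the separation between hypotheses. In our setting, noise is unrestricted and the cost of an action depends on the unknown environment.

The decision-estimation coefficient (Foster et al., 2021, 2023) bounds minimax regret from above and below in the same interaction model. The bounds of Foster et al. (2023) evaluate the coefficient at radii that differ by about $\sqrt{\log m}$ and carry further logarithmic factors. They do not compare with the optimum for a given prior. Like those lower bounds, Lemma 5 runs a policy against a reference model outside the model class. Our reference model changes along the trajectory as the agent learns. The estimate (4) below is a stopped form of Hellinger subadditivity (Jayram, 2009), which we prove directly. The second part of Lemma 2 is a standard likelihood argument (see Zhang, 2006).

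Probability matching to a target other than the optimal action is due to Russo and Van Roy (2022). Arumugam and Van Roy (2021) let the agent compute such a target by convex optimization over environment-dependent action distributions. We use both devices, with targets that describe portions of whole trajectories. Extracting a violated inequality from a failed rounding is the round-or-cut method (Carr et al., 2000). Applying a no-regret learner to data generated by its own iterates follows Ross et al. (2011). Reweighting the working prior is the game-playing method of Freund and Schapire (1999).

## Appendix B: Regret Analysis

### B.1 Proof of Lemma 1

The uniform mixture gives each trajectory at least $1/m$ times its probability under $e$. By the chain rule, the expected relative entropies from $P_e(\cdot\mid A_t)$ to the mixture's predictions sum to at most $\ln m$. Fact 1 and the Cauchy–Schwarz inequality give
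$$\mathbb E_e^\pi\sum_{t<T}|\hat r_t-r_e(A_t)|\le\sqrt{T\ln m/2}\le\eta.$$

By definition, $F_f\le\tau$ and $\sum_{t<F_f}(u-\hat r_t)_+\le\lambda$. Since $\eta\le\lambda$, both constraints in (1) follow. Clearly $b^\pi_\tau(e)\in[1,\bar b]$. Finally, $\sum_{\tau\in\mathcal T}\sqrt\tau\le3.5\sqrt T\le5\eta$, so $b^\pi(e)\le64(\mathrm{Reg}_e(\pi)+6\eta)$. This gives (2). ∎

### B.2 Proof of Lemma 2

Write $y_i=y_i^x$. The outcome of tick $i$ is either idleness or a pair $(a,o)$. Given the past, let $P'_{e,i}$ be its law in environment $e$, and let $Q'_i$ be its predictive law. Then $h(P'_{e,i},Q'_i)=y_i\cdot h_i(e,\cdot)$.

If $\mathcal E\sim p$, Fact 1 shows that the outcome carries at least $2y_i\cdot\bar h_i$ nats of information about $\mathcal E$, given the past. The total expected information is at most $\ln m\le\theta$, which proves the first claim.

Now fix $e$, and let $\xi_i$ be the ratio $Q'_i/P'_{e,i}$ at the realized outcome. The running product of $\sqrt{\xi_i}\exp(y_i\cdot h_i(e,\cdot))$ is a supermartingale under $e$. By Bayes' rule, $\prod_i\xi_i\ge p(e)\ge1/(2m)$. Hence
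$$\mathbb E_e\exp\Big(\sum_iy_i\cdot h_i(e,\cdot)\Big)\le\sqrt{2m}.$$
By Markov's inequality, the sum exceeds $\theta$ with probability at most $\sqrt{2m}\exp(-\theta)\le1/(200T)$. ∎

### B.3 Proof of Lemma 3

Call tick $i$ of the attempt *good* if $\sum_{i'\le i}y_{i'}\cdot h_{i'}(e,\cdot)\le\theta$. This is determined before the tick. An attempt takes at most $T$ actions, so by Lemma 2 the other ticks contribute at most $1/100$ to expected regret.

The good ticks contribute $\mathbb E\sum_{i\text{ good}}y_i\cdot(g_e-r_e)$. With $u$ denoting the current level,
$$g_e-r_e(a)\le(g_e-u)+(u-q_i(a))_++(q_i(a)-r_e(a)).$$
We bound the three terms separately. At a good tick, $e$ was plausible at every earlier stage boundary.

*First term.* The stages of a given duration $\tau$ consist of one time stage and at most one allowance run. The sum of $|y_i|$ is at most $L\tau$ over the former, by (1), and at most $64L\tau$ over the latter, by the load rule. These stages share a level $u\le g_e$. If $\tau>1$, step 3 ensures $\tau(g_e-u)\le2b_{\tau/2}(e)$. The first term thus contributes at most $65L(1+2b(e))$.

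*Second term.* The stages with a given allowance $\lambda$ consist of at most one allowance stage and at most one time run. Only environments $e'$ with $r_{e'}(a)\le q_i(a)$ contribute to $y_i(a)$, so (1) gives $y_i\cdot(u-q_i)_+\le2\lambda/T$. The allowance stage therefore contributes at most $2L\lambda$. The time run contributes at most $64L\lambda$, by the load rule. Allowances double, and at good ticks they are at most $\max\{\eta,b(e)\}$. The total is at most $132L(\eta+b(e))$.

*Third term.* A median lies within one standard deviation of the mean, so Fact 1 gives
$$q_i(a)-r_e(a)\le\sqrt{2\bar h_i(a)}+\sqrt{2h_i(e,a)}.$$
Over good ticks, $\sum y_i\cdot\bar h_i\le L$, $\sum y_i\cdot h_i(e,\cdot)\le L$, and $\mathbb E\sum|y_i|\le T$. By Cauchy–Schwarz, this term contributes at most $2\sqrt{2TL}\le L\eta$.

The contributions sum to at most $300L(b(e)+\eta)$. ∎

### B.4 Proof of Lemma 4

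In a short rehearsal, $e_1,e_2,e_3$ are plausible at the end. By their choice,
$$\Psi(X)\le\frac18+\frac14+\frac{768\,\theta}L+32\langle1/T\rangle_x\le\frac12+32\langle1/T\rangle_x.$$
The expected sum of $|y_i|$ over ticks preceded by fewer than $T$ actions is at most $T$. Hence $\mathbb E[\mathbf 1\{\text{short}\}\langle1/T\rangle_x]\le1/L$. Lemma 2 gives $\mathbb E\langle\bar h\rangle_x\le2^{-18}$. It follows that
$$\mathbb E\,\ell(X)\ge\mathbb P\big(\max_\rho\Gamma_\rho(x)>64\big)+\mathbb P(\text{short})-2^{-11}-2^{-6}.$$
Failure requires a load above $64$, a short rehearsal, $\langle\bar h\rangle_x>1$, or an empty plausible set. By Lemma 2, the last two events have probabilities at most $2^{-18}$ and $1/100$. The claim follows from $2^{-11}+2^{-6}+2^{-18}+1/100<1/32$. ∎

### B.5 Proof of Lemma 5

We run $\pi$ on artificial observations drawn from the agent's predictions, and call the result a *ghost* trajectory. We then compare the ghost's action counts with those prescribed by $x^\pi$.

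**Step 1: The ghost trajectory.** Fix an offset $k\in\{1,\dots,LT\}$. In this proof, a subscript $j$ refers to the $k$-th tick of the $j$-th stage. Let $\mathcal H_j$ be the record before that tick. It determines the label and run of stage $j$, and
$$\mathcal E\mid\mathcal H_j\sim p_j.$$
Put $z_j=Ty_j^{x^\pi}$. Averaging $\sum_jz_j\cdot\phi_j$ over $k$ gives $\langle\phi\rangle_{x^\pi}$ for any $\phi$. For the $\rho$-th run, which is empty if it does not occur, let
$$\iota_\rho=\mathbb E\sum_{j\in\rho}z_j\cdot\bar h_j,\qquad \iota=\sum_\rho\iota_\rho.$$

Given a trajectory of $\pi$ and a stage $j$ with label $(f',f)$, let $J_j=\{t:F_{f'}\le t<F_f\}$. We claim that within a run, these sets partition an initial segment $\{0,\dots,\bar F-1\}$ in increasing order of $j$. In an allowance run, the values $F_f$ are nondecreasing. In a time run, $\lambda$ is fixed and $u$ is nondecreasing, so $F_f$ is the minimum of an increasing sequence and a nonincreasing one. It is therefore nondecreasing up to some stage and nonincreasing afterward, when the sets $J_j$ are empty. This proves the claim. Write $j(t)$ for the stage with $t\in J_{j(t)}$.

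Fix a run and condition on the whole record and on $\mathcal E$. The ghost selects actions by $\pi$, receives $O_{t+1}\sim Q_{j(t)}(\cdot\mid A_t)$, and halts at $\bar F$. Let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to this conditional law, which depends only on the record. Define
$$\Lambda_t(e)=\prod_{t'<t}\frac{P_e(O_{t'+1}\mid A_{t'})}{Q_{j(t')}(O_{t'+1}\mid A_{t'})}.$$
For any stopping time $F\le\bar F$ and event $E\in\mathcal F_F$, we have $\mathbb P_e^\pi(E)\ge\tilde{\mathbb E}[\Lambda_F(e)\mathbf 1_E]$. Equality holds if $e$ has positive probability under all the beliefs involved.

We use two stopping times. Let $\kappa(e)$ be the first $t\le\bar F$ with $\Lambda_t(e)\notin[1/4,4]$, or $\infty$ if there is none. Let $\sigma$ be the first $t<\bar F$ with
$$p_{j(t)}\{e:\kappa(e)\le t\}>1/4,$$
or $\bar F$ if there is none. Finally, set
$$D(e)=\tilde{\mathbb E}\sum_{t<\sigma}h_{j(t)}(e,A_t).$$

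**Step 2: Three estimates.** First, for every $e$,
$$\tilde{\mathbb E}\big[\max\{1,\Lambda_{\kappa(e)}(e)\}\,\mathbf 1\{\kappa(e)\le\sigma\}\big]\le16D(e).\tag{4}$$
To see this, let $M_t=\sqrt{\Lambda_t(e)}$ and $\nu=\nu(e)=\min\{\kappa(e),\sigma\}$. For $t<\nu$, we have $M_t\le2$ and $\tilde{\mathbb E}[M_{t+1}\mid\mathcal F_t]=M_t(1-h_{j(t)}(e,A_t))$. Thus $1-\tilde{\mathbb E}M_\nu\le2D(e)$. Since $\tilde{\mathbb E}M_\nu^2\le1$, it follows that $\tilde{\mathbb E}(1-M_\nu)^2\le4D(e)$. Now (4) follows because $\max\{1,M^2\}\le4(1-M)^2$ whenever $M\ge0$ lies outside $[1/2,2]$.

Second, for every stage $j$ of the run and every action $a$,
$$\tilde{\mathbb E}\,\#\{t\in J_j:t<\sigma,\ A_t=a\}\le16z_j(a).\tag{5}$$
Indeed, changing measure in the definition of $x^\pi$ gives
$$z_j(a)\ge\tilde{\mathbb E}\sum_{t\in J_j,\ t<\sigma}\mathbf 1\{A_t=a\}\sum_{e:\ r_e(a)\le q_j(a)}p_j(e)\Lambda_t(e).$$
The environments in the inner sum have $p_j$-mass at least $1/2$. For $t<\sigma$, those with $\Lambda_t(e)<1/4$ have mass at most $1/4$. The inner sum is therefore at least $1/16$, which proves (5). Consequently,
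$$D(e)\le16\sum_{j\in\rho}z_j\cdot h_j(e,\cdot),\qquad \mathbb E\,D(\mathcal E)\le16\iota_\rho,\tag{6}$$
where the second inequality uses $\mathcal E\mid\mathcal H_j\sim p_j$.

Third,
$$\mathbb E\,\tilde{\mathbb P}(\sigma<\bar F)\le1024\,\iota_\rho.\tag{7}$$
Fix $j$, $t$, and a trajectory prefix $(A_0,O_1,\dots,A_t)$. The probability that the ghost produces this prefix and has $\sigma=t\in J_j$ depends only on $\mathcal H_j$, because the earlier periods belong to stages no later than $j$. The set $\{e:\kappa(e)\le t\}$ is likewise determined by the prefix and $\mathcal H_j$, and on this event it has $p_j$-mass above $1/4$. Conditioning on $\mathcal H_j$ and summing over $j$, $t$, and prefixes gives
$$\mathbb E\,\tilde{\mathbb P}(\sigma<\bar F)\le4\,\mathbb E\,\tilde{\mathbb P}(\kappa(\mathcal E)\le\sigma).$$
Applying (4) and (6) proves (7).

**Step 3: Loads.** Let $\phi_j$ be as in (3). Define $\psi_t=1/\tau$ in an allowance run and $\psi_t=(u_{j(t)}-\hat r_t)_+/\lambda$ in a time run. On every trajectory,
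$$\sum_{t<\bar F}\psi_t\le1.\tag{8}$$
In an allowance run this holds because $\bar F\le\tau$. In a time run, consider the last stage with nonempty $J_j$. Its frontier $f$ has $F_f=\bar F$, and its level is at least every earlier level, so (8) follows from the definition of $F_f$.

Only environments with $r_e(a)\le q_j(a)$ contribute to $z_j(a)$. Therefore
$$z_j\cdot\phi_j\le\sum_ep_j(e)\big(U_j(e)+V_j(e)+W_j(e)\big),$$
where, with the record held fixed,
$$U_j(e)=\mathbb E^\pi_e\sum_{t\in J_j,\ t<\nu(e)}\psi_t,\qquad V_j(e)=\mathbb E^\pi_e\sum_{t\in J_j,\ t\ge\nu(e)}\psi_t,$$
and
$$W_j(e)=\frac{\mathbf 1\{j\text{ is a time stage}\}}{\lambda}\,\mathbb E^\pi_e\sum_{t\in J_j}|\hat r_t-r_e(A_t)|.$$
These quantities are needed only when $p_j(e)>0$, and they are determined by $\mathcal H_j$.

Before $\nu(e)$ we have $\Lambda_t(e)\le4$, so $U_j(e)\le4\tilde{\mathbb E}\sum_{t\in J_j}\psi_t$. By (8), the $U$-terms of each run sum to at most $4$ on every record.

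For the $V$-terms, use $\mathcal E\mid\mathcal H_j\sim p_j$ and then (8). The true environment almost surely has positive probability under every belief, so we may change measure with equality:
$$\mathbb E\sum_{j\in\rho}\sum_ep_j(e)V_j(e)=\mathbb E\sum_{j\in\rho}V_j(\mathcal E)\le\mathbb E\,\tilde{\mathbb E}\big[\Lambda_{\nu(\mathcal E)}(\mathcal E)\,\mathbf 1\{\nu(\mathcal E)<\bar F\}\big].$$
The event $\kappa(\mathcal E)\le\sigma$ contributes at most $256\iota_\rho$, by (4) and (6). On its complement, $\nu(\mathcal E)=\sigma$ and the likelihood ratio is at most $4$. By (7), the complement contributes at most $4096\iota_\rho$.

For the $W$-terms, again replace the average over $p_j$ by the value at $\mathcal E$. The sets $J_j$ within a run are disjoint, and distinct time runs have distinct allowances. By Lemma 1, the expected total over all runs is at most $\sum_\lambda\eta/\lambda\le2$.

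The $V$-terms and $W$-terms are nonnegative, so their maximum over runs is at most their sum. We conclude that
$$\mathbb E\max_\rho\sum_{j\in\rho}z_j\cdot\phi_j\le6+4352\,\iota.$$
Averaging over $k$ and using convexity of the maximum gives
$$\mathbb E\max_\rho\Gamma_\rho(x^\pi)\le6+4352\,\mathbb E\langle\bar h\rangle_{x^\pi}.\tag{9}$$

**Step 4: Short rehearsals.** Fix a short record, and consider the ghost of its last run. Let $F\le\bar F$ be the stopping time of its last frontier $(\tau,\lambda,u)$. For any $e$ and any $E\in\mathcal F_F$, split according to whether $\kappa(e)\le\sigma$. By (4),
$$\tilde{\mathbb P}(E,\ \sigma=\bar F)\le4\,\mathbb P^\pi_e(E)+16D(e).\tag{10}$$

First consider the event $\{F<\tau\}$. It implies $\sum_{t<\tau}(u-\hat r_t)_+>\lambda$. Since $e_1$ is plausible, $u\le g_{e_1}$, and so
$$(u-\hat r_t)_+\le g_{e_1}-r_{e_1}(A_t)+|\hat r_t-r_{e_1}(A_t)|.$$
Markov's inequality and Lemma 1 give $\mathbb P^\pi_{e_1}(F<\tau)\le b^\pi(e_1)/(64\lambda)$. By (10),
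$$\tilde{\mathbb P}(F<\tau,\ \sigma=\bar F)\le\frac{b^\pi(e_1)}{16\lambda}+16D(e_1).\tag{11}$$

Next consider $\{F=\tau\}$ when $2\tau\le T$. Let $Z$ be the total realized reward over the $n\ge\tau/2$ periods $\lfloor\tau/2\rfloor\le t<\tau$, and let
$$E=\{Z\ge n(g_{e_2}+\delta/2)\}.$$
In any environment $e$, the difference between $Z$ and the sum of $r_e(A_t)$ over these periods is a martingale sum with expected absolute value at most $\sqrt\tau/2$. Markov's inequality gives
$$\mathbb P^\pi_{e_2}(E)\le\frac{\sqrt\tau/2}{n\delta/2},\qquad \mathbb P^\pi_{e_3}(E^c)\le\frac{R_\tau(e_3)+\sqrt\tau/2}{n\delta/2}.$$
Apply (10) to $\{F=\tau\}\cap E$ with $e_2$ and to $\{F=\tau\}\cap E^c$ with $e_3$. This yields
$$\tilde{\mathbb P}(F=\tau,\ \sigma=\bar F)\le\frac{b^\pi_\tau(e_3)}{4\tau\delta}+16D(e_2)+16D(e_3).\tag{12}$$
If instead $2\tau>T$, then (5) gives
$$\tilde{\mathbb P}(F=\tau,\ \sigma=\bar F)\le\frac{\tilde{\mathbb E}\sigma}{\tau}\le\frac{32}T\sum_j|z_j|.\tag{13}$$

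Add (11) to (12) or (13), bound each $D(e_l)$ by (6), and average over $k$. The result is that $1-\Psi(X^\pi)$ is at most the average over $k$ of $\tilde{\mathbb P}(\sigma<\bar F)$ for the last run. Bounding this probability by its sum over all runs and applying (7),
$$\mathbb E\big[\mathbf 1\{\text{short}\}(1-\Psi(X^\pi))\big]\le1024\,\mathbb E\langle\bar h\rangle_{x^\pi}.\tag{14}$$

**Step 5: Conclusion.** By (9) and (14),
$$\mathbb E\,\ell(X^\pi)\le\frac6{64}+(68+2048-4096)\,\mathbb E\langle\bar h\rangle_{x^\pi}\le\frac3{32}.\qquad∎$$

### B.6 Proof of Corollary 1

Condition on the iterations before $n$. Lemmas 4 and 5 give
$$\mathbb E\sum_ep^n(e)\chi^n(e)\le\frac18+\mathbb E\big[\ell^n(X^n)-\ell^n(X^\pi)\big].$$
Remove the conditioning and average over $n$. Since $X^\pi\in\mathcal X_v$, the right side averages to at most $3/16$. Since $w^n\le2p^n$,
$$\frac1N\sum_n\mathbb E\sum_ew^n(e)\chi^n(e)\le\frac38.$$
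Comparing the iterates $w^n$ with the point mass at any $e$ gives $\frac1N\sum_n\mathbb E\chi^n(e)\le3/8+1/16<1/2$. The left side is the failure probability in $e$. ∎

### B.7 Proof of Theorems 1 and 2

Let $v=\lceil\mathrm{OPT}\rceil$. By Lemma 1, Corollary 1 applies. Given $e$, the attempts of $\hat\pi_v$ are independent and identically distributed, except that the horizon may truncate the last one, which only lowers its regret. A success exhausts the horizon. Thus the $n$-th attempt is made with probability at most $2^{1-n}$, and all attempts fail with probability at most $1/T$. By Lemma 3,
$$\mathrm{Reg}_e(\hat\pi_v)\le600L\big(\mathbb E\,b(e)+\eta\big)+1,\tag{15}$$
where $b$ is the budget output by Algorithm 2. Averaging over $\mu$ and using (2) gives $\mathrm{Reg}(\hat\pi_v)=O(L(\mathrm{OPT}+\eta))$.

Since $\mathrm{OPT}$ is unknown, the agent simulates $\hat\pi_v$ for every $v\in\{0,\dots,T\}$ in every environment. By Hoeffding's inequality, polynomially many simulations estimate all the values $\mathrm{Reg}_e(\hat\pi_v)$ within $1$, with probability at least $1-1/T$. The agent deploys the policy with the smallest estimated Bayesian regret. This adds at most $3$ to the bound and proves the inequality in Theorem 1.

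For Theorem 2, replace (2) by the constraint $b(e)\le64(v+6\eta)$ for every $e$, and select $v$ by estimated worst-case regret. The proof of Lemma 1 shows that the new polytope contains $X^\pi$ whenever $\max_e\mathrm{Reg}_e(\pi)\le v$. Lemmas 2–5 do not use (2), so (15) gives the inequality.

It remains to check that finite precision suffices. A rehearsal has at most $n_0=O(LT\log T)$ ticks, so beliefs and medians are rationals of polynomial length. Replace each $h_i(e,a)$ by a rational upper bound with error at most $1/(100n_0)$. Lemmas 3 and 5 use only that $h_i$ bounds the true distance from above. The sums in the proof of Lemma 2 increase by at most $1/100$, which its bounds absorb.

In Algorithm 2, round subgradients to a common fine grid and use a rational step size. With lazy projection, each iterate is then the projection of a rational vector of polynomial length onto a rational polytope, which is computable in polynomial time. A polynomial $N$ and a sufficiently fine grid keep both average regrets below $1/16$. Finally, sampling from rational distributions with fair coins introduces only exponentially small error. ∎

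## Appendix C: Computational Limits

### C.1 Proof of Theorem 3

It is NP-hard to approximate set cover on $n$ elements within a factor $\frac12\ln n$ (Dinur and Steurer, 2014). Take an instance whose smallest cover has size $K$. Set $W=(2n)^{\lceil1/\epsilon\rceil}$ and $T=2nW$, so that $T^{1-\epsilon}\le W$.

Environment $e_0$ has prior probability $1/2$. The remaining mass is uniform over pairs $(w,i)$, where $w$ is an element and $i\in\{1,\dots,2T\}$. There are three kinds of action:

- A safe action always pays $1/2$.
- Prize $i$ pays $1$ in the environments $(w,i)$ and $0$ elsewhere.
- For each set, a test pays $0$ and *fires* with probability $1/W$. When it fires, it reveals the environment if that environment is $(w,i)$ with $w$ in the set, and otherwise reports a negative result.

Consider the policy that repeats each test of a smallest cover until it fires. It then knows the environment and acts optimally. Its regret is at most $KW$ in every environment.

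Now run any agent in $e_0$. Let $Y$ be the number of firings, and let $U$ be the number of elements not covered by the tests that fired. The history yields a cover of size at most $Y+U$. The agent's regret in $e_0$ is at least $W\,\mathbb E_{e_0}Y/2$.

A history in which $w$ is uncovered and prize $i$ is untried has the same probability in $(w,i)$ as in $e_0$, and it incurs regret at least $T/2$ in $(w,i)$. At least $T$ prizes are untried. Therefore
$$\mathrm{Reg}\ge\frac W4\,\mathbb E_{e_0}Y+\frac1{4nT}\cdot T\cdot\frac T2\,\mathbb E_{e_0}U=\frac W4\,\mathbb E_{e_0}[Y+U].$$

The assumed guarantee would give $\mathbb E_{e_0}[Y+U]\le4cK\log(mT)+4$. Here $\log(mT)=O(\epsilon^{-1}\log n)$. If $c$ is a small enough multiple of $\epsilon$, then for large $n$ Markov's inequality yields a cover of size at most $\frac12K\ln n$ with probability at least $3/4$. ∎

### C.2 Proof of Theorem 4

Given a monotone Boolean formula with $n$ nodes, counting variables and gates, let $K\ge1$ be the least number of true variables in a satisfying assignment. For every $\epsilon'>0$, it is NP-hard to approximate $K$ within a factor $2^{(\log n)^{1-\epsilon'}}$ (Dinur and Safra, 2004). Set
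$$T=(80n)^{2\lceil4/\epsilon\rceil},\qquad W=\frac T{80n^2},\qquad \xi=\frac1{100n\sqrt T},\qquad M=1600n^4,$$
and let $\gamma=W\xi/M$. Then $\gamma\ge T^{1/2-\epsilon}$.

*The instance.* Environment $e_0$ has prior probability $1/2$, and each node $w$ has an environment $e_w$ with prior probability $1/(2n)$. Rewards are Bernoulli with mean $1/2$ minus a cost. The actions are as follows.

- A *probe* of node $w$ fires with probability $1/W$, independently of the reward, and then reveals whether the environment is $e_w$. A variable has one probe, with no prerequisites. An AND gate has one probe, whose prerequisites are all its children. An OR gate has one probe per child, with that child as its prerequisite.
- A probe costs $\xi$ in the environments of its prerequisites. Elsewhere it costs $\xi/M$ for a variable and $\xi/(Mn)$ for a gate.
- *Accept* has the root as its prerequisite. It costs $\xi$ in the root's environment and $0$ elsewhere.
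- *Reject* costs $0$ in the root's environment and $\xi$ elsewhere.

Every environment has an action of cost zero, so regret equals expected total cost. Call a node *cleared* once one of its probes has fired.

*A good policy.* Take a smallest satisfying assignment. Clear its true nodes from the bottom up, using probes whose prerequisites are already cleared. Switch to a zero-cost action as soon as a probe reports a positive result or the root is cleared. This policy never pays $\xi$, and its regret is at most $(K+1)\gamma\le2K\gamma$ in every environment.

*Extracting an assignment.* Let $\varphi=2^{(\log(mT))^{1-\epsilon}}$. The assumed guarantee gives $\mathrm{Reg}\le\alpha\gamma$ with $\alpha=3K\varphi$. If $\alpha>n$, the all-true assignment has fewer than $\alpha$ true variables. Suppose that $\alpha\le n$. Run the agent in $e_0$ and set the cleared variables to true.

Call a period *premature for $w$* if its action has $w$ as a prerequisite and $w$ is not yet cleared. Let $N_w$ count these periods, and put $d=W/(20n)$. Each such period costs $\xi$ in $e_w$, so $\mathbb E_{e_w}N_w\le2n^2W/M$ and
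$$\mathbb P_{e_w}(N_w\ge d)\le\frac1{40n}.$$
Modify $e_w$ so that its probes always report negative results. This leaves the law of $N_w$ unchanged. The modified environment differs from $e_0$ only in its mean rewards, by at most $\xi$, so the relative entropy between their histories is at most $5T\xi^2$. By Fact 1, $\mathbb P_{e_0}(N_w\ge d)\le1/(20n)$.

In $e_0$, we can now bound the probabilities of four events.

1. Some $N_w$ is at least $d$. This has probability at most $1/20$.
2. A probe fires in one of the first $\lfloor W/20\rfloor$ premature periods. This has probability at most $1/20$.
3. At least $T/2$ actions differ from *accept*. This costs at least $T\xi/(2Mn)=40n\gamma$, while the expected cost in $e_0$ is at most $2n\gamma$. The probability is at most $1/20$.
4. More than $20\alpha$ variables are cleared. The expected cost of variable probes is $\gamma$ times their expected number of firings, so that number is at most $2\alpha$. The probability is at most $1/10$.

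With probability at least $3/4$, none of these occurs. In that case no premature probe fires, so by induction every cleared node is true under the extracted assignment. The agent also accepts more than $T/2>d$ times, so the root is cleared. The assignment therefore satisfies the formula, with at most $60\varphi K$ true variables.

Outputting the extracted assignment if it is satisfying, and the all-true assignment otherwise, gives a $60\varphi$-approximation with probability at least $3/4$. Since $\log(mT)=O(\epsilon^{-1}\log n)$, we have $60\varphi\le2^{(\log n)^{1-\epsilon/2}}$ for large $n$. ∎
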